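# Mechanism Design for Locating a Facility under Partial Information of Unknown Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the location of a facility on a segment $[0,B]$ when each agent knows only an interval containing her preferred point and acts so as to minimize her maximum regret. Menon and Larson, who introduced this model, gave deterministic minimax dominant mechanisms. These must be told a bound $\delta$ on the lengths of the intervals, and they can lose $\Omega(\delta)$ even when all reports are exact. We show that randomization removes both limitations. Our mechanism replaces each interval by one of its endpoints, using independent fair coins, and returns the median. It is minimax dominant for intervals of any length. For an odd number $n$ of agents, its maximum regret for the average cost is at most twice the optimal minimax value on every instance.

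Our main theorem is a converse. Let $n$ be odd, and let agents have arbitrary intervals and randomize their reports. Then every minimax dominant mechanism that achieves any finite factor returns the same lottery as ours whenever a majority of the reports are exact. The factor 2 is asymptotically optimal, even for a designer who knows $\delta$. For even $n$, no finite factor is possible, and our mechanism loses at most an additional $\delta/n$. For the maximum cost, the same method gives twice the optimal minimax value plus $B/6$, an additive term that is unavoidable for $n\ge2$ even with exact reports.

## 1 Introduction

In the facility location problem, $n$ agents have preferred points in $[0,B]$, and a designer who cannot use payments must choose one point for a public facility. An agent's cost is her distance to the facility. When the agents know their preferred points, the average cost objective has a complete solution: the median is optimal, and nobody gains by misreporting to it.

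Menon and Larson [ML19] asked what happens when agent $i$ knows only an interval $K_i$, of length at most $\delta$, that contains her preferred point. The designer is then judged by maximum regret, the largest loss relative to the optimum over all locations compatible with the intervals. The smallest maximum regret attainable on a profile, ignoring incentives, is its *optimal minimax value*, OMV. The agents also minimize maximum regret, and a mechanism is *minimax dominant* if reporting the true interval does this whatever the others report. Menon and Larson proved that no deterministic, anonymous, minimax dominant mechanism is onto. They then rounded the reports to a grid of spacing $\delta/2$ and obtained maximum regret at most $\mathrm{OMV}+3\delta/4$.

This guarantee is governed by the least informed agent that the designer must allow for. Suppose a town is placing a library, and some resident might have no idea where she wants it. The town must then set $\delta=B$, and it is left with three possible sites, even if every resident turns out to know her preference exactly. We would like a mechanism that needs no $\delta$ and whose performance follows the quality of the information it actually receives. Menon and Larson close their paper by calling for guarantees tied to the quality of information, and they leave randomized mechanisms open.

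We analyze the following mechanism, which we call the *fair-coin median*.

> For each agent independently, toss a fair coin to select one endpoint of her interval. Place the facility at the median of the selected points.

Say that a mechanism has *ratio* $\rho$ if its maximum regret is at most $\rho\cdot\mathrm{OMV}$ on every profile. For odd $n$, and agents who may randomize their reports, we prove the following.

1. **Existence.** The fair-coin median is minimax dominant for intervals of arbitrary length, and it has ratio 2 (Theorems 1 and 4).
2. **Uniqueness.** Every mechanism that is minimax dominant for arbitrary intervals and has a finite ratio coincides with the fair-coin median on all profiles in which a majority of the reports are exact (Theorem 7). We do not assume anonymity, continuity, or anything about the form of the lotteries.
3. **Optimality.** Every minimax dominant mechanism has ratio at least $2-O(\sqrt{\log n/n})$, even if it is designed for a known, arbitrarily small $\delta>0$ (Theorem 8).

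Table 1 also lists our results for even $n$ and for the maximum cost.

| Objective | [ML19]: deterministic, $\delta$ known | Here: randomized, $\delta$ unknown | Lower bound: randomized, $\delta$ known |
|---|---|---|---|
| Average cost, $n$ odd | $\mathrm{OMV}+\frac{3\delta}{4}$ | $2\,\mathrm{OMV}$ [Thm. 4] | ratio $2-o(1)$ [Thm. 8] |
| Average cost, $n$ even | $\mathrm{OMV}+\frac{3\delta}{4}$ | $2\,\mathrm{OMV}+\frac{\delta}{n}$ [Thm. 4] | no finite ratio [Prop. 9] |
| Maximum cost | $\mathrm{OMV}+\frac B4+\frac{3\delta}{8}$, for $\delta\le\frac{2B}{3}$ | $2\,\mathrm{OMV}+\frac B6$ [Thm. 10] | $\frac B6$ on exact reports, $n\ge2$ [GT17] |

*Table 1: Bounds on the maximum regret of minimax dominant mechanisms.*

### 1.1 Some Q & A

**Why independent coins?** The two obvious alternatives are manipulable with three agents. Let agent 1 have the interval $[0,1]$.

- Suppose we take the median of the midpoints, and the others report $0$ and $1/2$. Her maximum regret is $1/2$, and reporting $1/4$ halves it.
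- Suppose one common coin chooses between all left and all right endpoints, and the others report $0$ and $[0,1]$. Her maximum regret is again $1/2$, and reporting $1/2$ halves it.

**Why a multiplicative guarantee?** A finite ratio forces a mechanism to be optimal whenever the reports determine an optimal location, and nearly optimal whenever they nearly determine one. An additive bound in terms of $\delta$ does not. Menon and Larson observe that a finite ratio is impossible for the maximum cost. Their theorem on onto mechanisms also rules it out for the average cost, for deterministic anonymous mechanisms.

**Why let the agents randomize?** If the designer can toss coins, so can the agents. For an agent who minimizes maximum regret, a random report can be better than every fixed one, so we require truthfulness against random reports too. The definition in [ML19] compares truthful reporting with pure deviations only. Our upper bounds and Proposition 9 hold under both definitions, while Theorems 7 and 8 use random deviations. For odd $n$, Appendix B proves a lower bound of $7/4-O(1/n)$ using pure deviations alone.

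### 1.2 Related work

**Designing mechanisms with incomplete preferences.** The closest work is [ML19], from which we take the model, the solution concept, and the benchmark. Their model builds on the work of Chiesa, Micali, and Zhu on bidders who know only a set containing their valuation. In single-good auctions, even randomized mechanisms are essentially useless if a report must be optimal for every valuation in the set [CMZ12]. The same authors analyze regret-minimizing strategies in the VCG mechanism [CMZ14]. Hyafil and Boutilier [HB04] study agents who minimize regret with respect to the unknown types of the others.

It is well known that randomizing can reduce maximum regret; see, for instance, Manski [Man09]. A factor of 2 also appears in minimax regret optimization with linear interval costs, where it is achieved by optimizing at the midpoints [KZ06]. Incentives play no role in that result.

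**Related work on the facility location problem.** Moulin [Mou80] characterized strategyproof rules for single-peaked preferences as generalized medians, and Ehlers, Peters, and Storcken [EPS02] treated randomized rules. The clamping property that we use is a form of the uncompromisingness of Border and Jordan [BJ83]. The approximation viewpoint is due to Procaccia and Tennenholtz [PT13], and Golomb and Tzamos [GT17] found the optimal additive errors for one facility under exact reports.

Among rules that accept intervals, the nearest to ours is Lederer's endpoint-median rule [Led25], which returns the median of all $2n$ endpoints. That rule is deterministic and is characterized by consistency axioms. Regret is not considered there.

## 2 Preliminaries

Agent $i\in[n]$ has an interval of candidate locations $K_i=[a_i,b_i]\subseteq[0,B]$ with $b_i-a_i\le\delta$. Here $\delta\in(0,B]$, and $\delta=B$ allows every interval. None of our mechanisms uses $\delta$, while the mechanisms in our lower bounds may depend on it.

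An agent is *exact* if $a_i=b_i$, in which case we identify her interval with a point. Otherwise she is *uncertain*. For a profile $K=(K_1,\dots,K_n)$, we write $\ell\in K$ if $\ell_i\in K_i$ for all $i$. The vectors of left and right endpoints are $a$ and $b$.

A *lottery* is a probability distribution $P$ on $[0,B]$. Its cost at $y$ is $C(y,P)=\mathbb E_{p\sim P}|y-p|$. We use three elementary facts.

- $C(\cdot,P)$ is convex and 1-Lipschitz, and $C(0,P)$ is the mean of $P$.
- The right derivative of $C(\cdot,P)$ at $y$ is $2P([0,y])-1$, so the cost function determines $P$.
- For $s\le t$, we have $C(s,P)+C(t,P)\ge t-s$, with equality if and only if $P$ is supported on $[s,t]$.

### 2.1 Mechanisms, solution concept, and performance measure

A *mechanism* $F$ maps profiles to lotteries. Fix an agent $i$ and the other reports $K_{-i}$. Her *menu* consists of the lotteries $F(K_i',K_{-i})$, over all reports $K_i'$, together with their mixtures. Let $u_i(y)$ be the infimum of $C(y,P)$ over the menu, and put

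$$\mathrm{regret}_i(y,P)=C(y,P)-u_i(y).$$

**Definition 1 (minimax dominance).** $F$ is *minimax dominant* if, for every profile $K$, every agent $i$, and every $P$ in her menu,

$$\max_{y\in K_i}\mathrm{regret}_i(y,F(K))\le\max_{y\in K_i}\mathrm{regret}_i(y,P).$$

It is *minimax dominant against pure deviations* if this holds for all $P$ of the form $F(K_i',K_{-i})$.

Under either definition, taking $K_i=\{y\}$ gives

$$u_i(y)=C(y,F(y,K_{-i})).\tag{1}$$

The objective $S(\ell,p)$ is either the average cost $\frac1n\sum_i|\ell_i-p|$ or the maximum cost $\max_i|\ell_i-p|$. Define

$$\mathrm{regret}(P,\ell)=\mathbb E_{p\sim P}S(\ell,p)-\min_{p'}S(\ell,p'),\qquad \mathrm{maxRegret}(P,K)=\max_{\ell\in K}\mathrm{regret}(P,\ell),$$

and $\mathrm{OMV}(K)=\min_{p\in[0,B]}\mathrm{maxRegret}(p,K)$. Both objectives are convex in $p$, so minimizing over lotteries would give the same value.

**Definition 2 (ratio).** $F$ has *ratio* $\rho$ if $\mathrm{maxRegret}(F(K),K)\le\rho\cdot\mathrm{OMV}(K)$ for every profile $K$.

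### 2.2 Fair-coin extensions

A measurable function $f:[0,B]^n\to[0,B]$ is a *clamping rule* if, for every $i$ and $x_{-i}$, there are $\alpha\le\beta$ such that $f(x_i,x_{-i})=\mathrm{median}(\alpha,x_i,\beta)$ for all $x_i$. Every order statistic is a clamping rule, and so is every generalized median.

Let $f$ be drawn from a fixed distribution over finitely many clamping rules. Its *fair-coin extension* draws $X_i$ uniformly from $\{a_i,b_i\}$ for each agent and returns $f(X_1,\dots,X_n)$. The draws are independent of each other and of $f$.

**Theorem 1.** *Every fair-coin extension $M$ is minimax dominant for every $\delta\in(0,B]$.*

*Proof.* Fix $i$ and $K_{-i}$, and define

$$\Phi(x)=\mathbb E f(x,X_{-i}).$$

This function is continuous and nondecreasing. For each realization of $f$ and $X_{-i}$, the point $f(y,X_{-i})$ is the point of $[\alpha,\beta]$ nearest to $y$. Therefore

$$|y-f(x,X_{-i})|=|y-f(y,X_{-i})|+|f(x,X_{-i})-f(y,X_{-i})|.$$

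The last difference is nonnegative in every realization if $x\ge y$, and nonpositive in every realization if $x\le y$. Its expected absolute value is thus $|\Phi(x)-\Phi(y)|$.

Any report of agent $i$, random or not, produces a selected point $X'$ that is independent of $f$ and $X_{-i}$. The resulting lottery $P$ satisfies

$$C(y,P)-C(y,M(y,K_{-i}))=\mathbb E|\Phi(X')-\Phi(y)|.\tag{2}$$

The right side is nonnegative, so $u_i(y)=C(y,M(y,K_{-i}))$, and (2) equals $\mathrm{regret}_i(y,P)$.

Let $r=\frac12(\Phi(b_i)-\Phi(a_i))$. The regret of the truthful report at any $y\in K_i$ is

$$\tfrac12(\Phi(y)-\Phi(a_i))+\tfrac12(\Phi(b_i)-\Phi(y))=r.$$

For any $P$ in the menu, (2) and the triangle inequality give $\mathrm{regret}_i(a_i,P)+\mathrm{regret}_i(b_i,P)\ge2r$. Its maximum regret is therefore at least $r$. ∎

## 3 Implementing the average cost objective

In this section $S$ is the average cost and $M$ is the fair-coin median, that is, the fair-coin extension of the median. For even $n$, one more fair coin chooses between the lower and the upper median. By Theorem 1, $M$ is minimax dominant. We first bound its regret and then show that a designer has essentially no alternative to it.

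### 3.1 Properties of the regret for average cost

For a location profile $\ell$ and a threshold $t$, let

$$Z_\ell(t)=|\{i:\ell_i\le t\}|-|\{i:\ell_i>t\}|.$$

We write $v^+=\max(v,0)$ and $v^-=\max(-v,0)$.

**Lemma 2.** *If $P$ has distribution function $G$, then*

$$n\cdot\mathrm{regret}(P,\ell)=\int_0^B\Big(G(t)\,Z_\ell(t)^-+(1-G(t))\,Z_\ell(t)^+\Big)\,dt.$$

*Proof.* The sum $\sum_i|\ell_i-p|$ is the integral over $t$ of the number of agents that $t$ separates from $p$. This number is at least the size of the smaller side of $t$, with equality for all $t$ when $p$ is a median. The excess is $Z_\ell(t)^-$ if $p\le t$, and $Z_\ell(t)^+$ if $p>t$. Now take expectations. ∎

For a profile $K$, put

$$m(t)=|\{i:a_i\le t<b_i\}|,\qquad D(t)=|\{i:b_i\le t\}|-|\{i:a_i>t\}|.$$

Then $D-m=Z_b\le Z_\ell\le Z_a=D+m$ for every $\ell\in K$.

**Lemma 3.** *For every profile $K$, $\;n\cdot\mathrm{OMV}(K)\ge\frac12\int_0^B(m-|D|)^+\,dt$.*

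*Proof.* For any point $p$, Lemma 2 gives

$$n\big(\mathrm{regret}(p,a)+\mathrm{regret}(p,b)\big)\ge\int_0^p(m+D)^+dt+\int_p^B(m-D)^+dt\ge\int_0^B(m-|D|)^+dt.$$

The larger of the two regrets is at least half their sum. ∎

### 3.2 An upper bound

**Theorem 4.** *For every profile $K$, the fair-coin median satisfies*

$$\mathrm{maxRegret}(M(K),K)\le\begin{cases}2\,\mathrm{OMV}(K)&\text{if $n$ is odd,}\\ 2\,\mathrm{OMV}(K)+\frac1n\max_i(b_i-a_i)&\text{if $n$ is even.}\end{cases}$$

*For every $n$, it also satisfies $\mathrm{maxRegret}(M(K),K)\le\mathrm{OMV}(K)+\frac1{2n}\sum_i(b_i-a_i)$.*

*Proof.* Fix $t$, and let $T_m$ be a sum of $m=m(t)$ independent uniform signs. For the selected points $X$, the quantity $Z_X(t)$ is distributed as $D+T_m$. So the distribution function of $M(K)$ at $t$ is

$$G=\Pr(D+T_m>0)+\tfrac12\Pr(D+T_m=0).$$

For $\ell\in K$, at most one of $Z_\ell^+$ and $Z_\ell^-$ is nonzero. The integrand of Lemma 2 is therefore at most

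$$\max\{G\,(m-D)^+,\ (1-G)(m+D)^+\}.$$

Let $w=(m-|D|)^+$. Let $e=m2^{-m}$ if $|D|=m$, and $e=0$ otherwise. If $D\ge0$, the first term of the maximum is at most $w$. The second is at most $w+e$, by a binomial estimate (Claim 1 in Appendix A). Replacing $D$ by $-D$ replaces $G$ by $1-G$, so the case $D<0$ is symmetric. Hence

$$n\cdot\mathrm{maxRegret}(M(K),K)\le\int_0^B(w+e)\,dt.\tag{3}$$

**Case 1: $n$ is odd.** Here $D+m=Z_a$ is odd, so $|D|\ne m$ and $e=0$. The bound follows from (3) and Lemma 3.

**Case 2: $n$ is even.** Let $\lambda=\max_i(b_i-a_i)$, and let $b^*$ be the $(n/2+1)$-th smallest right endpoint. Suppose $D(t)=m(t)\ge1$. Then exactly $n/2$ right endpoints are at most $t$, so $t<b^*$. Some agent has $a_i\le t<b_i$, and her right endpoint is at least $b^*$, so $t\ge b^*-\lambda$. These thresholds thus have measure at most $\lambda$. By symmetry, so do those with $-D(t)=m(t)\ge1$. Since $e\le\frac12$, we get $\int e\le\lambda$, and the bound follows from (3) and Lemma 3.

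Finally, (3) and Lemma 3 bound $n$ times the excess over $\mathrm{OMV}(K)$ by $\int(w/2+e)$. The functions $w/2$ and $e$ are never both nonzero, and each is at most $m/2$. Since $\int m=\sum_i(b_i-a_i)$, the last statement follows. ∎

In the additive measure of [ML19], the error is thus at most half the *average* length of the intervals.

### 3.3 Uniqueness

Throughout this subsection $n=2k+1$. Let $L(K)$ and $R(K)$ be the medians of the left and of the right endpoints. The median of every $\ell\in K$ lies in $[L(K),R(K)]$, so $M(K)$ is supported there.

If $L(K)\le t<R(K)$, then at least $k+1$ left endpoints and at most $k$ right endpoints are at most $t$. Some agent therefore has $a_i\le t<b_i$. Since the intervals are closed,

$$L(K)<R(K)\ \Longrightarrow\ [L(K),R(K)]\text{ is covered by the intervals of the uncertain agents.}\tag{4}$$

Call a mechanism *consistent* if it returns the point $L(K)$ whenever $L(K)=R(K)$. On such a profile, $L(K)$ is the unique optimum for every $\ell\in K$, and $\mathrm{OMV}(K)=0$. So every mechanism with a finite ratio is consistent.

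Fix a minimax dominant mechanism $F$. In this subsection all reports lie in $[0,\delta]$, which is no restriction when $\delta=B$. We compare $F$ with $M$ through

$$\Delta(z,K)=C(z,M(K))-C(z,F(K)),$$

and our aim is to show that $\Delta$ vanishes. The incentives of the uncertain agents will give $\Delta\ge0$ quite directly. For the other direction, we consider an agent to the left of $y$ and ask what would happen if her interval were $[0,y]$. If $\Delta(y,K)>0$, she could exploit the cheaper lottery, and $F$ could keep her truthful only by moving its mean to the left. We will show that another agent's incentives forbid this move.

Say that agent $i$ is *calibrated* on an interval $J$, given $K_{-i}$, if

$$\Delta(z,(x,K_{-i}))\ge0\quad\text{for all }x,z\in J,\text{ with equality when }x=z.$$

Let $\Phi$ be her function from the proof of Theorem 1, defined for $M$. If she is calibrated on $J$, then (1) shows that her benchmark under $F$ is $u_i(z)=C(z,M(z,K_{-i}))$ for $z\in J$. Combining this with (2), for any report $K_i'$ with a uniformly chosen endpoint $X'$,

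$$\mathrm{regret}_i(z,F(K_i',K_{-i}))=\mathbb E|\Phi(X')-\Phi(z)|-\Delta(z,(K_i',K_{-i}))\qquad(z\in J).\tag{5}$$

In particular, an exact report $x\in J$ has regret at most $|\Phi(x)-\Phi(z)|$ at $z\in J$.

**Lemma 5.** *If agent $i$ is calibrated on $K_i$ given $K_{-i}$, then $\Delta(z,K)\ge0$ for all $z\in K_i$.*

*Proof.* Let $r=\frac12(\Phi(b_i)-\Phi(a_i))$. By continuity, some $x\in K_i$ has $\Phi(x)=\Phi(a_i)+r$. Reporting $x$ has maximum regret at most $r$, so the truthful report does too. By (5), its regret at $z\in K_i$ is $r-\Delta(z,K)$. ∎

**Lemma 6.** *Let $L(K)<y<R(K)$, let $j$ be an agent with $K_j\subseteq[0,y]$, and let $K'=([0,y],K_{-j})$. Suppose that*

- *(a) agent $j$ is calibrated on $[0,y]$ given $K_{-j}$;*
- *(b) $\Delta(z,K)\ge0$ for all $z\in[0,y]$;*
- *(c) $\Delta(0,K')\le0$.*

*Then $\Delta(y,K)=0$.*

*Proof.* Let $\Phi$ be the function of agent $j$. For $z<y$,

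$$\Phi(y)-\Phi(z)=\int_z^y\Pr(\text{exactly $k$ of the other $2k$ selected points are at most }t)\,dt.$$

For $t\in[L(K),y)$, at least $k$ of the other left endpoints and at most $k$ of the other right endpoints are at most $t$. The integrand is therefore positive there, and $\Phi(z)<\Phi(y)$ for all $z<y$.

Put $\psi=\Phi-\Phi(0)$ and $r=\psi(y)/2>0$, and suppose that agent $j$'s true interval is $[0,y]$. By (5) and (c), her truthful regret at $0$ is $r-\Delta(0,K')\ge r$. Assuming $\Delta(y,K)>0$, we construct a deviation whose maximum regret is smaller than $r$.

By (b), this assumption, and the first paragraph, the continuous function

$$h(z)=\tfrac12(2r-\psi(z))+\tfrac14\Delta(z,K)$$

is positive on $[0,y]$. Choose $0<\varepsilon<\min\{r/2,\ \min_{[0,y]}h\}$. Let $X_j$ be a uniformly chosen endpoint of $K_j$. Since $\mathbb E\psi(X_j)\in[0,2r]$, the equation

$$\tfrac14\,\mathbb E\psi(X_j)+\tfrac34\,\psi(x)=r-\varepsilon$$

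requires a value $\psi(x)\in(0,4r/3)$, so it has a solution $x\in[0,y]$.

Let the agent report $K_j$ with probability $\frac14$ and $x$ with probability $\frac34$. By (5), her regret at $z\in[0,y]$ is at most $g(\psi(z))-\frac14\Delta(z,K)$, where

$$g(s)=\tfrac14\,\mathbb E|\psi(X_j)-s|+\tfrac34\,|\psi(x)-s|.$$

We have $g(0)=r-\varepsilon$ and $g(2r)=r+\varepsilon$. Also, $g$ decreases on $[0,\psi(x)]$ and has slope at least $\frac12$ on $[\psi(x),2r]$. This gives two cases.

- If $\psi(z)\le\psi(x)$, her regret is at most $r-\varepsilon$.
- If $\psi(z)\ge\psi(x)$, her regret is at most $r+\varepsilon-h(z)\le r+\varepsilon-\min h$.

Both bounds are smaller than $r$, which contradicts minimax dominance. ∎

We can now prove our main theorem.

**Theorem 7.** *Let $n=2k+1$ and $\delta\in(0,B]$, and let $F$ be minimax dominant and consistent. Then $F(K)=M(K)$ for every profile $K$ whose intervals lie in $[0,\delta]$ and which has at most $k$ uncertain agents. In particular, this holds for every minimax dominant mechanism with a finite ratio.*

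*Proof.* The *level* of a profile is its number of uncertain agents. We use induction on the level. Level $0$ follows from consistency. Let $1\le q\le k$, and assume that $F=M$ at level $q-1$.

**Step 1: If $K$ has level $q$, then $\Delta(z,K)\ge0$ for all $z$, with equality when $z\notin(L(K),R(K))$.**

Write $L=L(K)$ and $R=R(K)$. If $L=R$, this is consistency. Otherwise, the induction hypothesis shows that each uncertain agent is calibrated on her own interval. Lemma 5 and (4) then give $\Delta(\cdot,K)\ge0$ on $[L,R]$. Hence

$$R-L\le C(L,F(K))+C(R,F(K))\le C(L,M(K))+C(R,M(K))=R-L.$$

It follows that $F(K)$ is supported on $[L,R]$ and that $\Delta(L,K)=\Delta(R,K)=0$. The two lotteries therefore have the same mean, and so they have the same cost at every point outside $(L,R)$.

**Step 2: If $K$ has level $q$ and some uncertain agent $j$ has $b_j\le y$, then $\Delta(y,K)=0$.**

By Step 1 we may assume $L(K)<y<R(K)$. We apply Lemma 6 to agent $j$. Condition (a) holds because her exact reports give profiles of level $q-1$. Condition (b) is Step 1. Condition (c) is Step 1 applied to $([0,y],K_{-j})$, which also has level $q$.

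**Step 3: If $K$ has level $q$, then $\Delta(y,K)=0$ for all $y$.**

We use a second induction, over all pairs $(K,y)$ with $K$ of level $q$, on the number $s$ of exact agents strictly to the left of $y$.

If $s=0$, only uncertain agents can have left endpoints smaller than $y$. There are $q\le k$ of them, so $y\le L(K)$, and Step 1 applies.

Now let $s\ge1$. Again we may assume $L(K)<y<R(K)$. Let $j$ be an exact agent strictly to the left of $y$, and let $K'=([0,y],K_{-j})$. We check the conditions of Lemma 6. Condition (b) is Step 1.

*Condition (a).* Exact reports of $j$ give profiles of level $q$, so Step 1 supplies the inequalities. For $z\le y$, the profile $(z,K_{-j})$ has at most $s-1$ exact agents strictly to the left of $z$, because $j$ is no longer one of them. The inner induction hypothesis gives $\Delta(z,(z,K_{-j}))=0$.

*Condition (c).* The profile $K'$ has level $q+1$, so Step 1 does not apply to it. Put $R'=R(K')$. Enlarging an interval cannot raise $L$ or lower $R$, so $L(K')<y<R'$. By (4), some uncertain agent $i$ of $K'$ has $R'$ in her interval. Since $R'>y$, this agent is not $j$.

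We claim that $i$ is calibrated on $K_i$ given $K'_{-i}$. Her exact reports give profiles of level $q$, so Step 1 supplies the inequalities. It remains to show that $\Delta(z,(z,K'_{-i}))=0$ for $z\in K_i$.

- If $z\ge y$, this follows from Step 2, since agent $j$ is uncertain in this profile and has right endpoint $y$.
- If $z<y$, every exact agent strictly to the left of $z$ is one of the $s$ original agents other than $j$. The inner induction hypothesis applies.

This proves the claim, and Lemma 5 gives $\Delta(R',K')\ge0$. Since $M(K')$ is supported on $[0,R']$,

$$C(0,F(K'))\ge R'-C(R',F(K'))\ge R'-C(R',M(K'))=C(0,M(K')).$$

This is condition (c). Lemma 6 now gives $\Delta(y,K)=0$, which completes Step 3.

A lottery is determined by its cost function, so $F=M$ at level $q$. ∎

**Remark.** Adding one exact agent at $0$ and one at $\delta$ to a profile in $[0,\delta]$ does not change the lottery of $M$. By Lemma 2, it scales the maximum regret of that lottery and the OMV by the same factor. After enough such additions, every profile in $[0,\delta]$ is covered by Theorem 7.

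Some restriction on the profile is necessary. Take $\delta=B$, and change $M$ only at the profile where everyone reports $[0,B]$, returning $M(B/2,[0,B],\dots,[0,B])$ there. This is a different lottery, but it is already in every agent's menu. Since $\Phi$ is affine at this profile, it also minimizes each agent's maximum regret. The modified mechanism is therefore minimax dominant and consistent.

### 3.4 Lower bounds

**Theorem 8.** *For odd $n$ and any $\delta\in(0,B]$, every minimax dominant mechanism has ratio at least $2-O(\sqrt{\log n/n})$, where the implied constant is absolute.*

*Proof.* Let $n=2k+1$ be large, and let $F$ be minimax dominant with a finite ratio. Choose an integer $d\equiv k+1\pmod 2$ with $\sqrt{k\ln k}\le d\le\sqrt{k\ln k}+2$. Let $k$ agents report $[0,\delta]$. Place the other $k+1$ agents at $0$ and $\delta$, with $d$ more at $0$ than at $\delta$.

By Theorem 7, $F=M$ on this profile $K$. So $F$ returns $0$ with probability

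$$G=\Pr(d+T_k>0)\ge1-e^{-d^2/(2k)}\ge1-k^{-1/2},$$

by Hoeffding's inequality, and it returns $\delta$ otherwise. By Lemma 2, $n\cdot\mathrm{regret}(F(K),b)=\delta(k-d)G$.

On the other hand, consider the point $\delta/2$. For $\ell\in K$, the function $Z_\ell$ is nondecreasing, so only one of the two halves of $[0,\delta)$ contributes to the integral in Lemma 2. There $|Z_\ell|\le k+d$, and hence $n\cdot\mathrm{OMV}(K)\le\delta(k+d)/2$. The ratio is therefore at least $2G\,\frac{k-d}{k+d}$, which gives the bound. ∎

The next result explains why Theorem 4 needs an additive term for even $n$.

**Proposition 9.** *For even $n$ and any $\delta\in(0,B]$, no mechanism that is minimax dominant against pure deviations has a finite ratio.*

*Proof.* Suppose $F$ is such a mechanism. Fix $n/2-1$ agents at $0$ and $n/2-1$ agents at $\delta$, and write $F(K_1,K_2)$ for the outcome as a function of the other two reports.

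For exact reports in $[0,\delta]$, the optimal locations are the points between the two reports. Since OMV is zero, $F$ is supported there. Also $F([0,\delta],0)=0$, because $0$ is the only point that is optimal for all compatible locations.

Let agent 2 report $0$, and let $\mu(y)$ be the mean of $F(y,0)$. By (1), $u_1(y)=y-\mu(y)$. The function $u_1$ is an infimum of 1-Lipschitz functions, so $\mu$ is continuous and nondecreasing, with $\mu(0)=0$. If agent 1 has the interval $[0,\delta]$, her truthful maximum regret is $\mu(\delta)$.

Suppose $\mu(\delta)>0$, and let her report a point $x$ with $\mu(x)=\mu(\delta)/3$. At $y\ge x$ her regret is $\mu(y)-\mu(x)$. At $y<x$ her cost is at most $y+\mu(x)$, so her regret is at most $\mu(x)+\mu(y)$. Both are at most $2\mu(\delta)/3$, a contradiction.

Hence $F(\delta,0)=0$. The mirror argument, with agent 1 at $\delta$ and agent 2 holding $[0,\delta]$, gives $F(\delta,0)=\delta$, a contradiction. ∎

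## 4 Implementing the maximum cost objective

Now let $S$ be the maximum cost. Golomb and Tzamos [GT17, Theorem 5] show that, for $n\ge2$, every mechanism that is truthful in expectation has worst-case regret at least $B/6$ on exact reports. By (1), this applies to all minimax dominant mechanisms.

Their matching mechanism sometimes returns the midpoint of the extreme reports, which is not a clamping rule, so Theorem 1 does not apply to it. We use instead a randomized variant of their phantom-half rule.

**Fair-coin phantom-thirds.** Choose $z$ uniformly from $\{B/3,2B/3\}$, let

$$f_z(x)=\mathrm{median}\big(\min_i x_i,\ z,\ \max_i x_i\big),$$

and run the fair-coin extension of $f_z$.

**Theorem 10.** *Fair-coin phantom-thirds is minimax dominant for every $\delta\in(0,B]$. On every profile $K$, its maximum regret is at most*

$$2\,\mathrm{OMV}(K)+\frac B6\ \le\ \mathrm{OMV}(K)+\frac B6+\frac\delta2.$$

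*Proof.* For $n=1$, the rule $f_z$ is the identity. For $n\ge2$, fix all points but one, and let $v$ be the point of their convex hull nearest to $z$. Then $f_z$ clamps the remaining point to the interval between $v$ and $z$. So Theorem 1 applies.

For a location profile $x$, let $c(x)$ be the midpoint of its two extreme points, and let $w(x)$ be half the distance between them. Then $S(x,p)=w(x)+|p-c(x)|$, so $\mathrm{regret}(p,x)=|p-c(x)|$. As $\ell$ ranges over $K$, the point $c(\ell)$ ranges over $[c(a),c(b)]$. Therefore

$$\mathrm{OMV}(K)=\tfrac12\big(c(b)-c(a)\big)\le\delta/2.$$

Next, $|f_z(x)-c(x)|=\min\{w(x),|z-c(x)|\}$. We claim that the sum of this quantity over the two values of $z$ is at most $B/3$.

**Case 1: $B/3\le c(x)\le2B/3$.** The sum is at most $(c(x)-B/3)+(2B/3-c(x))=B/3$.

**Case 2: $c(x)<B/3$.** Since $w(x)\le c(x)$, the sum is at most $(B/3-c(x))+w(x)\le B/3$. The case $c(x)>2B/3$ is symmetric.

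The selected points $X$ belong to $K$. So for every $\ell\in K$,

$$\mathbb E|f_z(X)-c(\ell)|\le\mathbb E|f_z(X)-c(X)|+\mathbb E|c(X)-c(\ell)|\le\frac B6+2\,\mathrm{OMV}(K).\qquad∎$$

## 5 Conclusions

A designer who can randomize needs no prior bound on the agents' uncertainty. For an odd number of agents, the fair-coin median is minimax dominant and is within a factor of 2 of the optimal minimax value on every instance. When agents can randomize too, any finite factor already forces this mechanism on profiles with an exact majority, and the factor 2 cannot be improved as $n$ grows. Appendix C shows that the upper bound extends to boxes under the $\ell_1$ distance, whereas on a tree with a branch point no finite ratio is possible for three agents.

Several questions remain. If agents are restricted to pure deviations, we know only that the best asymptotic ratio for odd $n$ lies between $7/4$ and $2$. We have not described the designer's freedom on profiles where most agents are uncertain. Finally, it would be interesting to know which additive guarantees are possible on trees when $\delta$ is unknown.

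## Appendix A: An additional claim

**Claim 1.** *Let $m,D\ge0$ be integers, and let $G=\Pr(D+T_m>0)+\frac12\Pr(D+T_m=0)$. Then $(1-G)(m+D)$ is at most $m-D$ if $D<m$, equals $m2^{-m}$ if $D=m$, and equals $0$ if $D>m$.*

*Proof.* The last two cases are immediate. For $D<m$ it suffices to show $2G-1\ge D/m$, since then

$$(1-G)(m+D)\le\frac{m-D}{2m}(m+D)\le m-D.$$

This is clear for $D=0$, so let $1\le D<m$. By the symmetry of $T_m$,

$$2G-1=\Pr(T_m<D)-\Pr(T_m>D)=\Pr(-D\le T_m<D).$$

The range $[-D,D)$ contains exactly $D$ possible values of $T_m$. They are $D$ most likely values, and they do not include $\pm m$.

Merge the values $\pm m$ into a single cell. Its probability $2^{1-m}$ is at most $m2^{-m}$, and hence at most the probability of any other value. There are now $m$ cells, and our $D$ values are still $D$ most likely ones. Their total probability is therefore at least $D/m$. ∎

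## Appendix B: A lower bound for pure deviations

**Proposition 11.** *For odd $n\ge3$ and any $\delta\in(0,B]$, every mechanism that is minimax dominant against pure deviations has ratio at least $\frac74-\frac{20}{n-2}$ for the average cost.*

*Proof.* Let $n=2k+1$, and scale so that $\delta=2$. We may assume that $F$ has ratio at most 2. Fix $k-1$ agents at $0$ and $k$ agents with the interval $[1,2]$. Write $F(K_1,K_2)$ for the outcome when the other two agents report $K_1\subseteq[0,1]$ and $K_2\subseteq[0,2]$.

On all these profiles, $Z_\ell\le1$ on $[0,1)$ and $Z_\ell\ge-1$ on $[1,2)$. Since $Z_\ell$ is nondecreasing, Lemma 2 applied to the point $1$ gives $n\cdot\mathrm{OMV}\le1$. Also $Z_a\ge2k-1$ on $[1,B]$. Lemma 2 and the ratio bound thus show that each of these outcomes satisfies

$$\mathbb E(p-1)^+\le\eta:=\frac{2}{2k-1}.\tag{6}$$

By consistency, $F(x,y)=\max(x,y)$ for $x,y\in[0,1]$.

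**Agent 2 has $[0,2]$, and agent 1 reports $x\in[0,1]$.** We have $u_2(y)=(x-y)^+$ for $y\le1$. By (6), $u_2(y)\ge y-1-\eta$ for $y>1$. Reporting $(1+x)/2$ therefore has maximum regret at most $(1-x)/2+\eta$. So $P_x=F(x,[0,2])$ satisfies

$$C(0,P_x)\le\frac{1+x}2+\eta,\qquad C(1,P_x)\le\frac{1-x}2+\eta.\tag{7}$$

The second inequality shows that the mean of $P_x$ is at least $(1+x)/2-\eta$.

**Agent 1 has $[0,1]$, and agent 2 reports $[0,2]$.** By the above, $u_1(x)=C(x,P_x)\ge(1-x)/2-\eta$ and $u_1(0)\le\frac12+\eta$. By (7) and convexity,

$$C(x,P_{1/2})\le\frac14+\frac{1-x}2+\eta\qquad(x\in[0,1]).$$

Reporting $1/2$ thus has maximum regret at most $\frac14+2\eta$. Hence $P=F([0,1],[0,2])$ has mean $C(0,P)\le\frac34+3\eta$.

On this last profile, $Z_b=-3$ on $[0,1)$ and $Z_b=-1$ on $[1,2)$. By Lemma 2 and (6),

$$n\cdot\mathrm{regret}(P,b)\ge3\,\mathbb E(1-p)^++1-\mathbb E(p-1)^+\ge3\left(\tfrac14-3\eta\right)+1-\eta=\tfrac74-10\eta.$$

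Since $n\cdot\mathrm{OMV}\le1$, the proposition follows. ∎

## Appendix C: Beyond the line

**Boxes under the $\ell_1$ distance.** Let the domain be $[0,B]^d$ with the $\ell_1$ distance, and let the candidate sets be products of intervals. Run the fair-coin median in each coordinate. An agent's regret is the sum of the expressions (2) over the coordinates. Under truthful reporting it is constant on her box. Under any deviation, her regrets at the lowest and highest corners sum to at least twice that constant. So the mechanism is minimax dominant. For the average cost, both maxRegret and OMV are sums over the coordinates, so the ratio is again 2 for odd $n$.

**Trees.** Let the domain be a finite metric tree with distance $d$, and let the candidate sets be its closed connected subsets of diameter at most $\delta$. The definitions of Section 2.1 carry over. With exact reports the median is still optimal and strategyproof [SV02], but our guarantee has no analogue.

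**Proposition 12.** *Suppose the tree has a point of degree at least three. For $n=3$ and any $\delta>0$, no mechanism that is minimax dominant against pure deviations has a finite ratio for the average cost.*

*Proof.* Suppose $F$ is such a mechanism. It returns the median whenever the reports determine it.

We begin with an observation. Let two agents be exact at $y$ and $z$, and let the set of the third meet the path $[y,z]$ in $[v,w]$. Her exact reports are projected onto $[y,z]$, so her benchmark at $x$ is $d(x,[y,z])$. Reporting the midpoint of $[v,w]$ has maximum regret $d(v,w)/2$. The truthful outcome therefore costs at most $d(v,w)/2$ at both $v$ and $w$. By the triangle inequality, it costs exactly $d(v,w)/2$ at both.

Scale so that three legs $[o,e_1],[o,e_2],[o,e_3]$ of length 1 leave a point $o$ in different directions, and $\delta\ge2$. Let $Y$ be the union of the legs, and let $W=[e_1,e_2]$. Agent 3 is always exact at $e_3$.

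Let agent 2 report $W$. If $x$ lies on the first or second leg, the observation applied to agent 2 gives $u_1(x)=d(o,x)/2$. If $x$ lies on the third leg, the median is determined, so $F(x,W,e_3)=x$ and $u_1(x)=0$.

Now let agent 1 have the set $Y$. Reporting the point of the third leg at distance $1/4$ from $o$ has maximum regret $3/4$. Hence $P=F(Y,W,e_3)$ satisfies

$$C(e_1,P)\le\tfrac54,\qquad C(e_2,P)\le\tfrac54,\qquad C(e_3,P)\le\tfrac34.$$

Every point $p$ is at distance $1+d(o,p)$ from at least two of the $e_j$, and at distance at least $1-d(o,p)$ from the remaining one. So $\sum_jd(e_j,p)\ge3+d(o,p)$, and therefore $C(o,P)\le\frac14$.

On the other hand, the observation applied to agent 1 gives $C(o,F(Y,o,e_3))=\frac12$. So if agent 2 is exact at $o$, she gains by reporting $W$, a contradiction. ∎
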